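# Is There a Speed Limit for Exact MCMC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove oracle lower bounds for Markov chain Monte Carlo (MCMC) algorithms that leave their target exactly invariant, and we match them. On strongly log-concave targets in dimension $d$ with condition number $2$, every such algorithm needs $\widetilde\Omega(d^{1/4})$ value and gradient queries, and so does every perfect sampler. Sampling in total variation is known to need only $d^{o(1)}$. For condition number $\kappa$ and polylogarithmically many queries per step, the optimal mixing time from a warm start is $\widetilde\Theta(\kappa\sqrt d)$ among reversible chains and $\widetilde\Theta(\sqrt\kappa\,d^{1/4})$ among all chains. Giving up reversibility therefore gains a square root in both parameters, and no more.

## 1 Introduction

Acceleration has a precise meaning in optimization because lower bounds say what can be achieved. Ma et al. [1] proposed the underdamped Langevin algorithm as its counterpart for MCMC, with a square-root gain in the dependence on dimension. They observed that MCMC lacked the lower bounds needed to characterize acceleration, and they asked what more general non-reversible dynamics might achieve.

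In continuous time, a square-root gain is now established for convex potentials [2, 3], and it is the most that lifting a given reversible process can provide [4, 5]. In discrete time, the classical exponents concern individual algorithms. On smooth product targets, the Metropolis-adjusted Langevin algorithm (MALA) costs $d^{1/3}$ [6] and Hamiltonian Monte Carlo costs $d^{1/4}$ [7]. The worst-case cost of MALA from a warm start is $\widetilde\Theta(\kappa\sqrt d)$ [8, 9]; see also [10]. Recent approximate samplers reach $\widetilde O(\sqrt\kappa\,d^{1/4})$ [11, 12], and a Metropolized kinetic method reaches $\sqrt\kappa$, with a larger power of $d$, when the Hessian is Lipschitz [13].

Oracle complexity explains the factor $\sqrt\kappa$ [14], but none of these powers of $d$. Indeed, at fixed $\kappa$, sampling to constant total variation error takes only $\exp((\log d)^{1/2+o(1)})$ queries [15, 16, 17]. Are the classical exponents accidents of algorithm design? If not, how much of them can momentum remove?

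We show that polynomial dependence on $d$ is forced by the defining property of classical MCMC: the target is exactly stationary. The table summarizes the results when $d$ exceeds a power of $\log\kappa$. Theorem 1 is the formal statement.

| Requirement | Optimal cost | Source |
|---|---|---|
| Total variation error $1/10$, $\kappa=2$ | $d^{o(1)}$ queries | [15, 17] |
| Exact invariance, $\kappa=2$ | $\widetilde\Theta(d^{1/4})$ queries | this paper |
| Exact invariance, polylogarithmic queries per step | $\widetilde\Theta(\sqrt\kappa\,d^{1/4})$ steps | this paper |
| Detailed balance, polylogarithmic queries per step | $\widetilde\Theta(\kappa\sqrt d)$ steps | lower bound here, upper bound [9] |

The lower bounds assume nothing about the form of a proposal or an acceptance rule. Under the Frobenius-Lipschitz Hessian assumption of [1], with a bounded constant, they give $d^{1/3}$ for reversible chains and $d^{1/6}$ in general.

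The main new idea is to test invariance against a staircase whose steps lie between the queries. Several supporting tools have precedents. Perturbations at the same length scale were used against MALA in [8]. Gaussian random potentials and their Gibbs tilts appear in [16, 17], and [17] has a restriction estimate related to Lemma 3(iii). Lemma 5 uses the conditioning method for matrix-vector queries, as in [18]. Our upper bound starts from the ideal process of Chen, Chewi, Lu and Zhang [11], to which we add an exactly invariant implementation.

## 2 Preliminaries

### 2.1 Problem setting

The target is $p_U\propto e^{-U}$ on $\mathbb R^d$. Given $\kappa\ge2$ and $L_H\in(0,\infty]$, let $\mathcal U$ be the class of smooth potentials satisfying the following.

- **A1.** $\kappa^{-1}I\preceq\nabla^2U\preceq I$.
- **A2.** $\|\nabla^2U(\theta)-\nabla^2U(\vartheta)\|_F\le L_H|\theta-\vartheta|$. This is vacuous when $L_H=\infty$.
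- **A3.** $U(0)=0$ and $\nabla U(0)=0$.

We write $c,C$ for positive absolute constants, and set
$$\Lambda=C_0+\log(\kappa d),\qquad \Delta=\min\{d^{1/4},\,L_H^{1/3}d^{1/6}\},$$
where $C_0$ is a sufficiently large absolute constant. Tildes hide powers of $\Lambda$. Unmarked norms of matrices and tensors are operator norms.

### 2.2 Exact samplers

A query at $z$ returns $(U(z),\nabla U(z))$. Algorithms are measurable, randomized and adaptive. They know $d,\kappa,L_H$, and computation is free.

An **exact sampler** is a Markov chain on pairs $(\theta,r)$ that, for every $U\in\mathcal U$, has an invariant law
$$\bar p_U=p_U(d\theta)\,\nu_U(dr\mid\theta).$$
The auxiliary variable $r$ takes values in any standard Borel space. Both the draw from $\nu_U(\cdot\mid\theta)$ and the transition must be computed by query algorithms. We let $N$ count the queries of the two together. Drawing a Gaussian momentum costs no queries, and a cached gradient costs one. The sampler is **reversible** if it satisfies detailed balance with respect to $\bar p_U$.

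This covers Metropolized Langevin and Hamiltonian methods, delayed rejection, slice sampling and exactly simulated piecewise deterministic processes.

A query algorithm that maps an input $\theta$ to an output $\theta'$ is **dominated** if, for every $U\in\mathcal U$ and $\theta\sim p_U$, it halts almost surely and $\operatorname{law}(\theta')\le2p_U$. Drawing $r$ and taking one step of an exact sampler is a dominated algorithm.

### 2.3 Mixing time and its relation to displacement

Let $T(U)$ be the least $t$ such that, from every initial law $\mu\le2\bar p_U$, the law of $\theta_t$ is within total variation $1/10$ of $p_U$. Note that $T(U)\ge1$. The following combines random-hyperplane rounding with the usual diffusive bound for reversible chains.

**Lemma 1.** *Let $f$ map $\mathbb R^d$ to the unit sphere, with $|\mathbb E_{p_U}f|^2\le1/8$, and suppose $T=T(U)<\infty$. In stationarity,*
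$$T\,\mathbb E|f(\theta_1)-f(\theta_0)|\ge1/7.$$
*For a reversible sampler, also $T\,\mathbb E|f(\theta_1)-f(\theta_0)|^2\ge1/49$.*

*Proof.* For a set $E$ with $p_U(E)=a$, start from $(1+\mathbf 1_E-a)\bar p_U$. The definition of $T$ then gives, for the stationary chain,
$$\mathbb P(\theta_0\in E,\ \theta_T\notin E)\ge a(1-a)-1/10.$$
Take $E=\{\langle u,f\rangle>0\}$ and average over a standard Gaussian $u$. With $\vartheta$ an independent copy of $\theta_0$,
$$\mathbb E\angle(f(\theta_0),f(\theta_T))\ge\mathbb E\angle(f(\theta_0),f(\vartheta))-\pi/5\ge7/8-\pi/5,$$
where we used $\alpha\ge1-\cos\alpha$. A chord is at least $2/\pi$ times its angle, so $\mathbb E|f(\theta_T)-f(\theta_0)|\ge1/7$. The triangle inequality gives the first claim. The second follows from Jensen's inequality, the spectral theorem, and $1-\lambda^T\le T(1-\lambda)$ on $[-1,1]$. ∎

## 3 Exact Invariance as a Speed Limit

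We show that, on a suitable target, each query lets a dominated algorithm move only a distance $\widetilde O(\sqrt d/\Delta)$.

### 3.1 A staircase between the queries

Here is the idea. If an algorithm travels far with few queries, many spherical shells around its output contain no query. Raise the potential by a step across each of these shells. The target mass near the output drops by a large factor, while no observed gradient changes.

Only the observed values can reveal the staircase, and we hide it from them in a random field. A field with bounded Hessian can fluctuate by about $\ell^2/\sqrt d$ over distance $\ell$. This conceals a step of height one as soon as $\ell\gg d^{1/4}$. The algorithm then keeps sending too much mass to the top of the staircase, which contradicts invariance.

### 3.2 The random potential

Set
$$\ell=\Lambda^{C_1}\sqrt d/\Delta,\qquad \tau=10\Lambda,\qquad a_0=\sqrt d/\ell,\qquad a_j=\ell^{-j}\quad(j\ge1).$$
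Throughout this section we assume $\Delta\ge\Lambda^{C_1}$, so that $\Lambda^{C_1}d^{1/4}\le\ell\le\sqrt d$.

Let $B$ be a $d'\times d$ matrix with $d'\le d$. We call $B$ **regular** if $\|B\|\le3$ and $\|B\|_F^2\ge d/4$. We use two settings:

- $\kappa=2$, $B=I$ and $m=0$;
- $\kappa\ge1300$, $B$ regular and $m=13/\kappa$.

Let $\mathcal A=\{w\in\mathbb R^{d'}:\sqrt d/20\le|w|\le2\sqrt d\}$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\mathcal A$, is supported in $\{\sqrt d/40<|w|<3\sqrt d\}$, and has $\|\nabla^j\chi\|\le Cd^{-j/2}$ for $j\le3$. For smooth $g:\mathbb R^{d'}\to\mathbb R$, define
$$U_g(\theta)=\tfrac m2|\theta|^2+\tfrac12|B\theta|^2+(\chi g)(B\theta),\qquad Z_g=\int e^{-U_g}.$$
Call $g$ **tame** if $\|\nabla^jg(w)\|\le\Lambda^{C_2}\sqrt d\,a_j$ for all $|w|\le3\sqrt d$ and $0\le j\le3$. The constant $C_2$ is fixed by Lemma 3(ii), and $C_1$ is then taken large enough.

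**Lemma 2.** *If $g$ is tame, then $\|\nabla^2(\chi g)\|\le1/3$, a fixed rescaling of $\theta$ puts $U_g$ in $\mathcal U$, and $p_{U_g}(B\theta\notin\mathcal A)\le2e^{-cd}$. Moreover $\operatorname{Var}_{p_{U_g}}|B\theta|\le3/2$.*

We suppress this rescaling from now on.

**Lemma 3.** *There is a smooth centered Gaussian field $G$ on $\mathbb R^{d'}$ with the following properties.*

*(i) $\operatorname{Var}G(w)\le\sqrt d$. For distinct points $w_0,\dots,w_{n-1}$, the covariance $\Sigma$ of $(G(w_i),\nabla G(w_i))_{i<n}$ is invertible.*

*(ii) With probability at least $1-e^{-8d\Lambda}$, the function $2G$ is tame. We then call $G$* **good**.

*(iii) Suppose $n\le\sqrt d/\ell$, and let $b_i\in\{0,\dots,n\}$ satisfy $|w_i-w_j|\ge5\ell|b_i-b_j|$. Let $\mathbf b$ have entry $b_i$ in the $i$th value coordinate and zero in all gradient coordinates. Then*
$$\tau^2\,\mathbf b^\top\Sigma^{-1}\mathbf b\le n\Lambda .$$

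Part (iii) bounds the information that $n$ queries can collect about a staircase, however closely they are spaced. Both lemmas are proved in Appendix A.

### 3.3 The speed limit

Let $\bar Z=\mathbb EZ_G$, and give $(G,\theta)$ the law
$$\mathbb P^*=\bar Z^{-1}e^{-U_G(\theta)}\,\mathbb P(dG)\,d\theta .$$
Under $\mathbb P^*$, the conditional law of $\theta$ given $G$ is $p_{U_G}$.

**Proposition 4.** *Run a dominated algorithm on $U_G$ from $\theta$. With $\mathbb P^*$-probability at least $1-e^{-3\Lambda}$, the field $G$ is good, $B\theta\in\mathcal A$, and*
$$|B(\theta'-\theta)|\le20\,\ell\,(N+1).$$

*Proof.* Lemma 3(i), Gaussian exponential moments and Minkowski's inequality give
$$Z_0\le\bar Z\le(\mathbb EZ_G^2)^{1/2}\le e^{\sqrt d}Z_0. \tag{1}$$
By Cauchy–Schwarz,
$$\mathbb P^*(G\text{ not good})=\bar Z^{-1}\mathbb E[Z_G;\ G\text{ not good}]\le e^{-3d\Lambda}. \tag{2}$$
For good $G$, Lemma 2 and domination put both $B\theta$ and $B\theta'$ in $\mathcal A$, except with probability $6e^{-cd}$.

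*Step 1: transcripts.* A query at $z$ can be answered from the value and gradient of $G$ at $Bz$. List the distinct points at which these are needed, starting with $w_0=B\theta$. There are at most $N+1$ of them.

Fix $n\ge1$. A transcript consists of $\theta$, the random seed $\omega$, and the vector $\mathbf y$ of values and gradients at the first $n$ points. Extend the algorithm arbitrarily to all possible answers, and pad the list with new points if it ends early. Each $w_i$ is then a function of $\theta$, $\omega$ and the earlier answers.

Let $E$ be the set of transcripts on which the algorithm halts after using exactly $n$ points, with
$$w_0,\ B\theta'\in\mathcal A,\qquad |B\theta'-w_0|>20\ell n.$$
This set is empty unless $n\le\sqrt d/\ell$. It suffices to prove $\mathbb P^*(E)\le e^{-7n\Lambda/2}$ and sum over $n$.

For a fixed $b\in\mathbb R^n$ with $b_0=0$, define the *$b$-shifted run* by adding $\tau b_i$ to the $i$th value of $G$ before passing it to the algorithm. Conditioning on one answer at a time shows that, under $\mathbb P^*$, its transcript has the probability law
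$$\mu_b=\bar Z^{-1}e^{-U_0(\theta)-\chi(w_0)y_0}\;\varphi_\Sigma(\mathbf y-\tau\mathbf b)\,d\theta\,\mathbb P(d\omega)\,d\mathbf y. \tag{3}$$
Here $y_0$ is the first value, $\varphi_\Sigma$ is the centered Gaussian density, and $\Sigma$ is evaluated at the points determined by the transcript. We must bound $\mu_0(E)$.

*Step 2: staircases.* Partition $\mathcal A$ into at most $e^{d\Lambda}$ Borel cells $\Omega$, each within distance $5\ell$ of a center $x_\Omega$. Consider a transcript in $E$ with $B\theta'\in\Omega$. The point $w_0$ lies beyond all of the shells
$$\{w:5\ell j<|w-x_\Omega|<5\ell(j+1)\},\qquad j=1,\dots,2n.$$
At least $n$ of these shells contain no $w_i$. Let $\mathcal J$ index the first $n$ empty ones.

Fix a smooth nonincreasing $h$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
$$W_{\Omega,\mathcal J}(w)=\tau\sum_{j\in\mathcal J}h\Big(\frac{|w-x_\Omega|}{5\ell}-j\Big).$$
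This function satisfies $0\le W\le n\tau$ and $\|\nabla^jW\|\le C\tau\ell^{-j}$ for $j=1,2,3$. Hence $G+W$ is tame whenever $G$ is good. Also $W=n\tau$ on $\Omega$.

At $w_i$, the gradient of $W$ vanishes and $W(w_i)=\tau b_i$ for an integer $b_i\in[0,n]$, with $b_0=0$. The points $w_i$ and $w_j$ are separated by $|b_i-b_j|$ shells, so $b$ satisfies the hypothesis of Lemma 3(iii).

These choices partition $E$ into sets $E(\Omega,\mathcal J,b)$. Let $E_b$ be their union over $\Omega$ and $\mathcal J$.

*Step 3: domination.* Fix $\Omega$ and $\mathcal J$, and hence $W$. Suppose the $b$-shifted run has its transcript in $E(\Omega,\mathcal J,b)$. By induction over the queries, it coincides with the true run on $U_{G+W}$. That run then has $B\theta'\in\Omega$ and $U_{G+W}(\theta)=U_G(\theta)$. It also determines $b$, so these events are disjoint for different $b$. Therefore
$$\sum_b\mu_b(E(\Omega,\mathcal J,b))\le\bar Z^{-1}\,\mathbb E\int e^{-U_{G+W}(\theta)}\,\mathbb P_\omega\big(B\theta'\in\Omega\text{ in the run on }U_{G+W}\big)\,d\theta .$$
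For good $G$, domination for the potential $U_{G+W}$ bounds the integral by
$$2\int_{B\theta\in\Omega}e^{-U_{G+W}}=2e^{-n\tau}\int_{B\theta\in\Omega}e^{-U_G}.$$
For any other $G$, the integral is at most $Z_G$, because $\chi W\ge0$. Sum over the cells and over the at most $4^n$ sets $\mathcal J$. By (2),
$$\sum_b\mu_b(E_b)\le4^n\big(2e^{-n\tau}+e^{-2d\Lambda}\big)\le e^{n(\Lambda-\tau)}. \tag{4}$$

*Step 4: removing the shift.* Gaussian densities satisfy
$$\frac{\varphi_\Sigma(\mathbf y)^2}{\varphi_\Sigma(\mathbf y-\tau\mathbf b)}=\varphi_\Sigma(\mathbf y+\tau\mathbf b)\exp\big(\tau^2\mathbf b^\top\Sigma^{-1}\mathbf b\big).$$
On $E_b$ the last factor is at most $e^{n\Lambda}$. Since $\mu_{-b}$ is a probability measure, (3) and Cauchy–Schwarz give $\mu_0(E_b)^2\le e^{n\Lambda}\mu_b(E_b)$.

There are at most $(n+1)^n\le e^{n\Lambda}$ vectors $b$. Cauchy–Schwarz over $b$ and (4) yield
$$\mu_0(E)^2\le e^{2n\Lambda}\sum_b\mu_b(E_b)\le e^{n(3\Lambda-\tau)}=e^{-7n\Lambda}.\qquad∎$$

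## 4 Optimal Convergence Rates of Exact Samplers

**Theorem 1.** *There is an absolute constant $C$ such that the following hold. Expectations of $N$ are taken in stationarity.*

*(a) Let $\kappa=2$. For every exact sampler there is $U\in\mathcal U$ with*
$$T(U)\,\mathbb E[1+N]\ge\Delta/\Lambda^C .$$
*If the sampler is reversible, then also $T(U)\,\mathbb E[(1+N)^2]\ge\Delta^2/\Lambda^C$. Moreover, an algorithm with no input sample whose output law is at most $2p_U$ for every $U\in\mathcal U$ has $\mathbb E[1+N]\ge\Delta/\Lambda^C$ for some $U\in\mathcal U$.*

*(b) Let $\kappa\ge2$, $k\ge1$ and $\Delta\ge k^2\Lambda^C$. For every exact sampler with $N\le k$ on every execution, there is $U\in\mathcal U$ with*
$$T(U)\ge\frac{\sqrt\kappa\,\Delta}{k^{5/2}\Lambda^C},\qquad\text{and, if the sampler is reversible,}\qquad T(U)\ge\frac{\kappa\,\Delta^2}{k^5\Lambda^C}.$$

*(c) For all $d$ and $\kappa$, with $L_H=\infty$, there is an exact sampler with $N\le\Lambda^C$ on every execution and*
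$$T(U)\le\Lambda^C\sqrt\kappa\,d^{1/4}\qquad\text{for all }U\in\mathcal U .$$

When $L_H=\infty$ we have $\Delta=d^{1/4}$, so (c) matches the general bounds in (a) and (b). The reversible bound in (b) is matched by lazy MALA, which has $N\le2$ and, with a suitable step size, $T(U)\le\Lambda^C\kappa\sqrt d$ under A1 [9].

The rest of this section proves the three parts in order.

### 4.1 Dependence on the dimension

The claims are trivial if $\Delta<\Lambda^{C_1}$. Otherwise apply Proposition 4 with $B=I$ and $m=0$. By averaging, there is a good $G$ for which its conclusion fails with conditional probability at most $e^{-3\Lambda}$. Take $U=U_G$ and $f(\theta)=\theta/|\theta|$.

Since $\mathbb E\nabla U=0$ and $|\nabla(\chi G)(\theta)|\le|\theta|/3$, we have $|\mathbb E\theta|\le\mathbb E|\theta|/3$. Lemma 2 then gives
$$|\mathbb Ef|\le\frac{|\mathbb E\theta|+(\operatorname{Var}|\theta|)^{1/2}}{\mathbb E|\theta|}\le\frac13+\frac C{\sqrt d}\le\frac1{\sqrt8}.$$
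On the event of Proposition 4,
$$|f(\theta')-f(\theta)|\le\frac{2|\theta'-\theta|}{|\theta|}\le\frac{C\ell(1+N)}{\sqrt d}.$$
Since $e^{-3\Lambda}\le\ell^2/d$, it follows that
$$\mathbb E|f(\theta')-f(\theta)|^j\le(C\Lambda^{C_1}/\Delta)^j\,\mathbb E[(1+N)^j],\qquad j=1,2. \tag{5}$$
Lemma 1 gives the two mixing bounds.

For the last claim, view the algorithm as a dominated algorithm that ignores $\theta$. Then $\theta'$ is independent of $\theta$, and
$$\mathbb E|f(\theta')-f(\theta)|\ge1-\langle\mathbb Ef(\theta'),\mathbb Ef(\theta)\rangle\ge1/2.$$
Now apply (5). This proves (a). ∎

### 4.2 Dependence on the condition number

For $\kappa<1300$, part (b) follows from (a) by restricting to potentials with condition number $2$. Assume $\kappa\ge1300$ and put $m=13/\kappa$.

The speed limit controls $B(\theta'-\theta)$. We choose $B$ at random so that the algorithm cannot exploit the flat directions in $\ker B$. Let $B$ have $d'=d-\lceil d/(10k)\rceil$ rows and independent $\mathcal N(0,1/d)$ entries. Give $(B,G,\theta)$ the law proportional to
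$$e^{-U_G(\theta)}\,\mathbb P(dB)\,\mathbb P(dG)\,d\theta .$$
Conditionally on $B$, this is the law $\mathbb P^*$ of Section 3.3.

**Lemma 5.** *With probability at least $1-e^{-3\Lambda}$, the matrix $B$ is regular, and the component $u$ of $\theta'-\theta$ orthogonal to $\theta$ satisfies $|u|\le8k\,|B(\theta'-\theta)|$.*

The proof is in Appendix B. Write $\theta'=\beta\theta+u$. On the events of Proposition 4 and Lemma 5, we have $|u|\le Ck^2\ell$ and
$$|\beta-1|\,|B\theta|\le|B(\theta'-\theta)|+3|u|\le Ck^2\ell\le\sqrt d/40 .$$
The last step uses $\Delta\ge k^2\Lambda^C$. Since $|B\theta|\ge\sqrt d/20$, we get $\beta\ge1/2$.

Let $P_0$ project onto $\ker B$, and let $f(\theta)=P_0\theta/|P_0\theta|$. Under $p_{U_G}$, the vector $P_0\theta$ has law $\mathcal N(0,P_0/m)$. Hence $\mathbb Ef=0$, and $|P_0\theta|^2\ge d/(20km)$ except with probability $e^{-cd/k}$. Altogether, with probability at least $1-e^{-2\Lambda}$, $B$ is regular, $G$ is good, and
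$$|f(\theta')-f(\theta)|\le\frac{2|u|}{\beta|P_0\theta|}\le\frac{Ck^{5/2}\Lambda^{C_1}}{\sqrt\kappa\,\Delta}. \tag{6}$$
Fix $B$ and $G$ for which this holds with the same conditional probability. The failure probability is smaller than the square of the right side of (6), so Lemma 1 proves (b). ∎

### 4.3 An exact accelerated sampler

Set $\eta=\Lambda^{-3}d^{-1/2}$ and $\gamma=\sqrt{\eta/\kappa}$. Take $\nu_U(\cdot\mid\theta)=\mathcal N(\theta,\eta I)$, and let $\rho_r$ be the conditional law of $\theta$ given $r$. Consider four moves.

- $\mathsf Q$ redraws $r$ given $\theta$.
- $\mathsf P$ redraws $\theta$ from $\rho_r$.
- $\mathsf S$ replaces $r$ by $2\theta-r$.
- $\mathsf H$ is the *half-turn* of [11], which keeps $r$ fixed.

To define $\mathsf H$, draw an independent reference point $\tilde\theta\sim\rho_r$ and change variables:
$$\xi=\frac{\theta-r+\eta\nabla U(\tilde\theta)}{\sqrt\eta},\qquad R(\xi)=U(\theta)-\langle\nabla U(\tilde\theta),\theta\rangle . \tag{7}$$
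In these variables $\rho_r\propto e^{-|\xi|^2/2-R(\xi)}$. Draw $v\sim\mathcal N(0,I)$ and follow $\dot\xi=v$, $\dot v=-\xi$ for time $\pi$. At rate $\langle v,\nabla R\rangle_+$, *bounce*, that is, reflect $v$ in the hyperplane orthogonal to $\nabla R$. Return the final position.

We use two facts from [11, Propositions 3.1 and 3.2]. For fixed $r$ and $\tilde\theta$, this process is non-explosive and preserves $\rho_r\otimes\mathcal N(0,I)$. The resulting kernel on positions is reversible with respect to $\rho_r$.

The *ideal process* applies $\mathsf S$ followed by $\mathsf H$ at rate $1$, and each of $\mathsf P,\mathsf Q$ at rate $\gamma$. Its semigroup is $e^{-t\mathsf A}$, where
$$\mathsf A=(I-\mathsf{SH})+\gamma(I-\mathsf P)+\gamma(I-\mathsf Q).$$

**Lemma 6.** *On mean-zero functions in $L^2(\bar p_U)$, we have $\|e^{-t\mathsf A}\|\le e^{\pi/2-c\gamma t}$.*

This is a variant of the acceleration result of [11]. Appendix C gives a short proof. The next lemma, proved in Appendix D, replaces the two moves that cannot be carried out directly.

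**Lemma 7.** *There are kernels $\widehat{\mathsf P}$ and $\widehat{\mathsf H}$ that preserve $\bar p_U$ exactly and always use at most $C\Lambda^4$ queries. Averaged over a starting point from $\bar p_U$, their total variation distances from $\mathsf P$ and $\mathsf H$ are at most $e^{-c\Lambda^2}$.*

One step of our sampler runs the process for unit time with $\widehat{\mathsf P},\widehat{\mathsf H}$ in place of $\mathsf P,\mathsf H$, stopping after at most $J=\lceil\Lambda^2\rceil$ moves. The sequence of move types is independent of the state, so the sampler is exact. It has $N\le C\Lambda^6$.

By Lemma 6, the ideal process started from $\mu\le2\bar p_U$ is within total variation $1/20$ of stationarity at time $t=\lceil C/\gamma\rceil$. Given the move types, its law stays below $2\bar p_U$. Coupling the two processes move by move therefore fails with probability at most
$$t\big(2Je^{-c\Lambda^2}+\mathbb P(\mathrm{Poisson}(3)>J)\big)\le1/20 .$$
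Hence $T(U)\le C\Lambda^{3/2}\sqrt\kappa\,d^{1/4}$, which proves (c). ∎

## 5 Discussion

For exact samplers with inexpensive steps, the optimal rate is the square root of the optimal reversible rate, up to logarithms. In particular, no choice of diffusion and curl matrices in the general dynamics of [1] improves on $\sqrt\kappa\,d^{1/4}$, if the dynamics are implemented with polylogarithmic cost per step and without bias.

Exactness is essential. Biased discretizations, including the algorithm of [1], fall outside the theorem, and [15, 17] show that they must. Higher derivatives do not remove the dimension barrier. All derivatives of the staircase vanish at the queries, and the proof of Lemma 3(iii) applies to derivatives of any order. Thus Theorem 1(a) also holds for an oracle that returns derivatives up to any fixed order.

We leave three questions open. The dependence on $k$ in (b) is probably not optimal, and we do not obtain the product $\sqrt\kappa\,d^{1/4}$ for chains with very expensive steps. We do not know whether $d^{1/6}$ is attainable when $L_H$ is bounded. Finally, our upper bound concerns mixing from a warm start, so we do not claim that $d^{1/4}$ is tight for perfect sampling.

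## Appendix A. Properties of the Random Potential

**Proof of Lemma 2.** Since $\ell\le\sqrt d$, Leibniz's rule gives
$$\|\nabla^j(\chi g)\|\le C\Lambda^{C_2}\sqrt d\,\ell^{-j},\qquad j=2,3.$$
The definition of $\ell$ gives $\sqrt d/\ell^2\le\Lambda^{-2C_1}$ and $d/\ell^3\le L_H\Lambda^{-3C_1}$. For large $C_1$, the first bound yields $\|\nabla^2(\chi g)\|\le1/3$. The second yields A2, using $\|B\|\le3$ and $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$.

The spectrum of $\nabla^2U_g$ lies in $[2/3,4/3]$ in the first setting and in $[13/\kappa,13]$ in the second. Rescaling gives A1 and only improves A2. Assumption A3 holds because $\chi$ vanishes near $0$.

Integration by parts under $p_{U_g}$ gives
$$d=\mathbb E\langle\theta,\nabla U_g\rangle\ge m\,\mathbb E|\theta|^2+\tfrac23\mathbb E|B\theta|^2,\qquad \mathbb E|\nabla U_g|^2=\mathbb E\operatorname{tr}\nabla^2U_g\ge d/6 .$$
Also $|\nabla U_g|\le m|\theta|+4|B\theta|$ and $m\le1/100$. Together these imply
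$$\sqrt d/14\le(\mathbb E|B\theta|^2)^{1/2}\le\sqrt{3d/2}.$$
Finally, $\nabla^2U_g\succeq\frac23(mI+B^\top B)$, and $|B\theta|$ is $1$-Lipschitz for the norm defined by $mI+B^\top B$. The Bakry–Émery criterion gives variance at most $3/2$ and tails $2e^{-t^2/3}$ about the mean. ∎

**Proof of Lemma 3.** Let $q=\lceil2\Lambda\rceil$, and let $V_q$ be the volume of the unit ball in $\mathbb R^q$. Smoothing its indicator over a layer of width $1/q$ gives a smooth probability density $\psi$, supported in the ball, with $\|\nabla^j\psi\|\le C(j)q^j/V_q$. Put $\Psi(x)=(\psi(x),x\psi(x))$.

For a finite linear combination $\lambda$ of point evaluations and derivatives on $\mathbb R^q$, define
$$\mathcal V_s(\lambda)=V_q\,s^{-q}\int_{\mathbb R^q}\big|\lambda[\Psi((x-\cdot)/s)]\big|^2dx .$$
Let $\varpi$ be the measure $ds/s$ on $[\ell,\sqrt d]$ plus a unit atom at $\sqrt d$. Its mass is at most $\Lambda$. Let $\Pi$ be a $q\times d'$ matrix of independent standard Gaussians. For a functional $\lambda$ on $\mathbb R^{d'}$, write $\lambda^\Pi(f)=\lambda(f\circ\Pi)$.

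Define $G$ to be the centered Gaussian field with
$$\operatorname{Var}\lambda(G)=\sigma^2\,\mathbb E_\Pi\int(s/\ell)^2\,\mathcal V_s(\lambda^\Pi)\,\varpi(ds),\qquad\sigma=15\Lambda. \tag{8}$$
The covariance is stationary and smooth, so $G$ has a smooth version.

*(i)* Formula (8) gives $\operatorname{Var}G(w)\le C\sigma^2d/\ell^2\le\sqrt d$. By Plancherel's identity and $\mathbb E_\Pi e^{i\langle\zeta,\Pi w\rangle}=e^{-|\zeta|^2|w|^2/2}$, the covariance is a mixture of nonconstant Gaussian kernels. Its spectral density is therefore positive everywhere. A nonzero combination of evaluations and derivatives at distinct points has a nonzero Fourier transform, and hence positive variance.

*(ii)* For unit vectors $u_1,\dots,u_j$ with $0\le j\le4$, formula (8) and Gaussian moment bounds for $|\Pi u_i|$ give
$$\operatorname{Var}\big(\partial_{u_1}\cdots\partial_{u_j}G(w)\big)\le C\sigma^2q^{3j}\int(s/\ell)^2s^{-2j}\,\varpi(ds)\le\Lambda^Ca_j^2 .$$
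For $j\le3$, consider the process $(w,u)\mapsto\partial_u^jG(w)$ on $\{|w|\le3\sqrt d,\ |u|=1\}$. Its standard deviation and its $L^2$ Lipschitz constant are at most $\Lambda^Ca_j$, since $a_{j+1}\le a_j$. The index set has $\epsilon$-covering number at most $(C\sqrt d/\epsilon)^{2d}$ for $\epsilon\le1$.

Dudley's bound and the Borell–TIS inequality bound the supremum of the absolute value by $C\Lambda^Ca_j\sqrt{d\Lambda}$, except with probability $e^{-9d\Lambda}$. This fixes $C_2$ independently of $C_1$.

*(iii)* Let $\lambda(f)=\sum_i\big(\alpha_if(w_i)+\langle\beta_i,\nabla f(w_i)\rangle\big)$. By duality, and since $2\tau^2\le\sigma^2$, it suffices to prove
$$\Big(\sum_i\alpha_ib_i\Big)^2\le2n\Lambda\,\sigma^{-2}\operatorname{Var}\lambda(G). \tag{9}$$

A chi-squared variable with $q$ degrees of freedom is below $1$ with probability at most $e^{-q}$. So with probability at least $1/2$, we have $|\Pi w_i-\Pi w_j|\ge|w_i-w_j|$ for all $i,j$. Fix such a $\Pi$.

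Set $f=b_i$ on the ball of radius $2\ell$ about $\Pi w_i$. Balls with different labels are at distance at least $5\ell|b_i-b_j|-4\ell\ge\ell|b_i-b_j|$. Thus $f$ extends to a $(1/\ell)$-Lipschitz function from $\mathbb R^q$ to $[0,n]$.

Let $f_s(z)=\int f(z+sx)\psi(x)\,dx$. Then $f_\ell=b_i$ near $\Pi w_i$, so $\lambda^\Pi(f_\ell)=\sum_i\alpha_ib_i$. Moreover,
$$\partial_sf_s(z)=s^{-q}\int\Big\langle\nabla f(x),\frac{x-z}s\Big\rangle\,\psi\Big(\frac{x-z}s\Big)\,dx .$$
After applying $\lambda^\Pi$, the integrand is supported in $n$ balls of radius $s$, whose total volume is at most $nV_qs^q$. Cauchy–Schwarz gives
$$|\lambda^\Pi(\partial_sf_s)|\le\ell^{-1}\sqrt{n\mathcal V_s(\lambda^\Pi)}.$$
In the same way, $|f|\le n\le\sqrt d/\ell$ gives $|\lambda^\Pi(f_{\sqrt d})|\le(\sqrt d/\ell)\sqrt{n\mathcal V_{\sqrt d}(\lambda^\Pi)}$.

Write $f_\ell=f_{\sqrt d}-\int_\ell^{\sqrt d}\partial_sf_s\,ds$ and apply Cauchy–Schwarz with respect to $\varpi$:
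$$\Big(\sum_i\alpha_ib_i\Big)^2\le n\Lambda\int(s/\ell)^2\,\mathcal V_s(\lambda^\Pi)\,\varpi(ds).$$
This holds for a set of $\Pi$ of probability at least $1/2$, so (8) gives (9). ∎

## Appendix B. Hiding the Flat Directions

**Proof of Lemma 5.** First replace $U_G$ by $U_0$ in the joint law. Given $\theta$, the matrix $B$ is then distributed as a matrix with independent $\mathcal N(0,1/d)$ entries whose action on the direction $\theta$ has been shrunk. It is regular except with probability $e^{-cd}$. The bounds (1) hold for every $B$, so restoring $G$ multiplies this probability by at most $e^{\sqrt d}$.

Now condition on $G$, $\theta$, $B\theta$ and the seed. The weight $e^{-U_G(\theta)}$ depends on $B$ only through $B\theta$. Hence $B$ restricted to $\theta^\perp$ still has independent $\mathcal N(0,1/d)$ entries. Each query can be answered using one product with $B$ and one with $B^\top$. We append the product $B\theta'$.

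We maintain subspaces $E\subset\mathbb R^d$ and $F\subset\mathbb R^{d'}$ such that $BE\subset F$, $B$ is revealed on $E$, and $B^\top$ is revealed on $F$. By Gaussian conditioning, the block of $B$ from $E^\perp$ to $F^\perp$ always has independent $\mathcal N(0,1/d)$ entries. Start with $E=\operatorname{span}(\theta)$ and $F=\operatorname{span}(B\theta)$.

- For a product $B^\top y$, add $y$ to $F$.
- For a product $Bz$ with $z\notin E$, let $e_j\perp E$ be the unit vector by which $z$ extends $E$. Write the component of $Be_j$ orthogonal to $F$ as $s_jf_j$, with $|f_j|=1$ and $s_j>0$. Add $e_j$ to $E$ and $f_j$ to $F$. Let $g_j$ be the component of $B^\top f_j$ orthogonal to the new $E$.

The second case occurs at most $k+1$ times. Given the past, $ds_j^2$ is chi-squared with at least $d'-2k-1$ degrees of freedom. Likewise $g_j$ is a centered Gaussian whose covariance is $1/d$ times a projection. So, except with probability $e^{-4\Lambda}$, for all $i\ne j$,
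$$s_j^2\ge1-\frac1{2k},\qquad|g_j|^2\le1+C\sqrt{\Lambda/d},\qquad|\langle g_i,g_j\rangle|\le C\sqrt{\Lambda/d}.$$
Here we used $d\ge\Delta^4\ge k^8\Lambda^{4C}$. For the same reason, the Gram matrix of the $g_j$ has norm at most $1+1/k$.

By construction,
$$M:=(\langle f_i,Be_j\rangle)_{ij}=\operatorname{diag}(s_j)+(\langle g_i,e_j\rangle)_{ij}.$$
The last matrix is strictly upper triangular and has norm at most $(1+1/k)^{1/2}$. The Neumann series for $M^{-1}$ therefore terminates, and
$$\|M^{-1}\|\le\sqrt2\sum_{j=0}^k(1+1/k)^j\le8k .$$
Finally, $u$ lies in the span of the $e_j$, and every $f_i$ is orthogonal to $B\theta$. Thus $M$ maps the coordinates of $u$ to $(\langle f_i,B(\theta'-\theta)\rangle)_i$, which proves the claim. ∎

## Appendix C. Convergence of the Ideal Process

We first show that the half-turn nearly negates any function that nearly saturates the Poincaré inequality $\operatorname{Var}_{\rho_r}a\le\eta\,\mathbb E_{\rho_r}|\nabla a|^2$.

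**Lemma 8.** *For fixed $r$ and $a\in H^1(\rho_r)$,*
$$\|(I+\mathsf H)(a-\mathbb Ea)\|_{L^2(\rho_r)}^2\le C\mathcal E,\qquad\text{where }\ \mathcal E=\eta\,\mathbb E|\nabla a|^2-\operatorname{Var}a .$$

*Proof.* We may take $a$ real. Solve $-\mathcal Lw=a-\mathbb Ea$, where $\mathcal L$ is the Langevin generator of $\rho_r$. Then $\operatorname{Var}a=\mathbb E\langle\nabla a,\nabla w\rangle=\mathbb E(\mathcal Lw)^2$. The integrated Bochner identity gives
$$\mathcal E=\eta\,\mathbb E|\nabla a-\nabla w/\eta|^2+\mathbb E\|\nabla^2w\|_F^2+\mathbb E\langle\nabla w,\nabla^2U\,\nabla w\rangle .$$
Put $e=\mathbb E\nabla w/\eta$. The Poincaré inequality gives $\mathbb E|\nabla w-\eta e|^2\le\eta\,\mathbb E\|\nabla^2w\|_F^2$. Hence
$$\operatorname{Var}(a-\langle e,\theta\rangle)\le\eta\,\mathbb E|\nabla a-e|^2\le2\mathcal E,\qquad\eta^2\,\mathbb E\langle e,\nabla^2U\,e\rangle\le2\mathcal E. \tag{10}$$
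It remains to treat $a_e=\langle e,\theta-\mathbb E\theta\rangle$.

If the velocity jumps by $\delta_j$ at the bounce times $t_j$, then $\xi_0+\xi_\pi=\sum_j\delta_j\sin t_j$. The jumps have compensator $-2\langle v,\hat n\rangle_+^2\nabla R\,dt$, where $\hat n=\nabla R/|\nabla R|$ and $\nabla R=\sqrt\eta\,(\nabla U(\theta)-\nabla U(\tilde\theta))$. Integration by parts gives $\mathbb E[r-\eta\nabla U(\tilde\theta)]=\mathbb E\theta$. Therefore
$$(I+\mathsf H)a_e(\theta_0)=-2\eta\,\mathbb E\Big[\int_0^\pi\sin t\;\langle v_t,\hat n_t\rangle_+^2\,\langle e,\nabla U(\theta_t)-\nabla U(\tilde\theta)\rangle\,dt\ \Big|\ \theta_0\Big].$$
At each time $t$, stationarity makes $\theta_t$, $v_t$ and $\tilde\theta$ independent. Thus
$$\|(I+\mathsf H)a_e\|^2\le C\eta^2\operatorname{Var}\langle e,\nabla U\rangle\le C\eta^3\,\mathbb E|\nabla^2U\,e|^2\le C\mathcal E,$$
by $0\preceq\nabla^2U\preceq I$ and (10). ∎

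**Proof of Lemma 6.** We use Wei's theorem [19, Theorem 1.3]: if $\mathsf A$ is m-accretive on a complex Hilbert space and $\|(\mathsf A-i\lambda)g\|\ge s\|g\|$ for all real $\lambda$ and all $g$ in its domain, then $\|e^{-t\mathsf A}\|\le e^{\pi/2-st}$.

Our $\mathsf A$ is bounded and accretive. The four moves are self-adjoint, and
$$\mathsf S^2=I,\qquad\mathsf{SQ}=\mathsf{QS}=\mathsf Q,\qquad\mathsf{HP}=\mathsf{PH}=\mathsf P.$$
Suppose that $g$ has mean zero, $\|g\|=1$ and $\|(\mathsf A-i\lambda)g\|\le\epsilon^2\gamma$, with $\epsilon\le1/4$. We show that $\epsilon\ge c$.

*Consequences of near-invariance.* The real part of $\langle g,(\mathsf A-i\lambda)g\rangle$ gives $\|g-\mathsf Pg\|\le\epsilon$ and $\|g-\mathsf Qg\|\le\epsilon$. Hence $\|(I-\mathsf{SH}-i\lambda)g\|\le3\epsilon\gamma$. Also
$$|\operatorname{Im}\langle g,\mathsf{SH}g\rangle|=|\operatorname{Im}\langle(\mathsf S-I)g,(\mathsf H-\mathsf S)g\rangle|\le2\epsilon\|(\mathsf H-\mathsf S)g\|.$$
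So $|\lambda|\le2\epsilon\|(\mathsf H-\mathsf S)g\|+3\epsilon\gamma$. On the other hand, $\|(\mathsf H-\mathsf S)g\|=\|(I-\mathsf{SH})g\|\le|\lambda|+3\epsilon\gamma$. Combining the two,
$$\|(\mathsf H-\mathsf S)g\|\le12\epsilon\gamma. \tag{11}$$

*A test function.* For a mean-zero function $b(r)$, put $a=\mathsf Qb$ and $\phi=b-a$. Given $\theta$, the projection of $\phi$ onto linear functions of $r-\theta$ is $\phi_1=\langle\nabla a(\theta),r-\theta\rangle$. Bessel's inequality and the Poincaré inequality for $p_U$ give
$$\|\phi\|^2\ge\|\phi_1\|^2=\eta\|\nabla a\|^2\ge\gamma^2\|a\|^2 .$$
Thus $\langle b,(I-\mathsf{PQ})b\rangle=\|\phi\|^2\ge\gamma^2\|b\|^2/2$, and we may choose $b$ with $(I-\mathsf{PQ})b=\mathsf Pg$. For this choice $\mathsf P\phi=\mathsf Pg$ and $\mathsf Q\phi=0$. Also $\|\phi\|^2=\langle b,\mathsf Pg\rangle\le\|b\|$, so $\|\phi\|\le\sqrt2/\gamma$.

Since $(I-\mathsf P)\phi=-(I-\mathsf P)a$, Pythagoras' theorem gives
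$$\big(\|\phi\|^2-\eta\|\nabla a\|^2\big)+\big(\eta\|\nabla a\|^2-\|(I-\mathsf P)a\|^2\big)=\|\mathsf Pg\|^2\le1 .$$
Both brackets are nonnegative. The first equals $\|\phi-\phi_1\|^2$, and $\mathsf S\phi_1=-\phi_1$. So $\zeta_1=(I+\mathsf S)\phi$ has norm at most $2$. The second is the average of $\mathcal E$ over $r$. So Lemma 8 shows that $\zeta_2=(I+\mathsf H)(I-\mathsf P)a$ has norm at most $C$.

*Conclusion.* We have $(\mathsf H-\mathsf S)\phi=2\mathsf Pg-\zeta_1-\zeta_2$, with $\mathsf Q\zeta_1=0$ and $\mathsf P\zeta_2=0$. Pair this with $g$ and use (11):
$$2(1-\epsilon^2)\le2\|\mathsf Pg\|^2\le12\sqrt2\,\epsilon+2\epsilon+C\epsilon .$$
Hence $\epsilon\ge c$. ∎

## Appendix D. Exact Implementation

Metropolis corrections of piecewise deterministic paths are studied in [20]. Here the rejection probability must be extremely small. We achieve this with an event rate whose integral can be read from values of $U$.

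**Proof of Lemma 7.** Call a probability *negligible* if it is at most $e^{-c\Lambda^2}$. This property survives square roots and multiplication by $e^{C\Lambda}$. Recall that $J=\lceil\Lambda^2\rceil$.

*Comparison with a Gaussian.* The coordinates (7) make sense for any reference point $\tilde\theta$. Let $\tilde\xi$ be the coordinate of $\tilde\theta$ itself. Then $\|\nabla^2R\|\le\eta$ and $|\nabla R(\xi)|\le\eta|\xi-\tilde\xi|$.

Integrating $e^{-U(\theta-u)}\ge e^{-U(\theta)+\langle u,\nabla U(\theta)\rangle-|u|^2/2}$ over $\theta$ gives $\mathbb E_{p_U}e^{\langle u,\nabla U\rangle}\le e^{|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I/2)$ gives $\mathbb E_{p_U}e^{|\nabla U|^2/4}\le2^{d/2}$. Consequently, in stationarity, both choices $\tilde\theta=r$ and $\tilde\theta\sim\rho_r$ have $|\tilde\xi|\le\Lambda\sqrt d$ except with negligible probability. We assume this bound in the error estimates. It plays no role in exactness.

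For standard Gaussian $\xi$ and $|s|\le\Lambda^2$, the Maurey–Pisier inequality gives
$$\mathbb Ee^{s(R-\mathbb ER)}\le\mathbb Ee^{\pi^2s^2|\nabla R|^2/8}\le e^{Cs^2/\Lambda^4}.$$
The density $\varrho$ of $\rho_r$ with respect to this Gaussian is at most $e^{-(R-\mathbb ER)}$, by Jensen's inequality. Hence $\mathbb E\varrho^2\le2$, and $\{\varrho>2\}$ is negligible under the Gaussian. By Cauchy–Schwarz, events negligible under the Gaussian are also negligible under $\rho_r$.

*The kernel $\widehat{\mathsf P}$.* Take $\tilde\theta=r$ and run $J$ steps of the independence Metropolis sampler with this Gaussian as proposal. This preserves $\rho_r$ exactly.

From any point of $\{\varrho\le2\}$, one step dominates $\frac12\rho_r$ restricted to that set, and leaves the set with negligible probability. Coupling with a stationary copy shows that the law after $J$ steps is negligibly far from $\rho_r$. This proves the claim for $\widehat{\mathsf P}$.

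The same chain, started from a fresh Gaussian draw, supplies the reference point for $\widehat{\mathsf H}$. That point is independent of $\theta$ given $r$, and its law is negligibly far from $\rho_r$. From now on fix $r$ and $\tilde\theta$.

*Calm orbits.* Write $z=(\xi,v)$ and $\dot R=\langle v,\nabla R\rangle$. Call $z$ *calm* if $|z|\le\Lambda\sqrt d$ and $|\dot R|\le1$ along its entire harmonic orbit. When $|z|\le\Lambda\sqrt d$, we have $|\nabla R|\le2\Lambda^{-2}$ and $|\ddot R|\le\sqrt d$ on the orbit.

The harmonic flow preserves the standard Gaussian law of $z$. At any fixed time, $|\dot R|>1/2$ is therefore negligible under that law. A union bound over $C\sqrt d$ times shows that non-calm states are negligible under the Gaussian. So they have some negligible probability $\delta$ under $\rho_r\otimes\mathcal N(0,I)$.

Reflections preserve this law. By stationarity and Cauchy–Schwarz, the expected number of bounces into non-calm states is at most $\pi\|\dot R\|_{L^2}\sqrt\delta\le C\sqrt\delta$. Thus the whole ideal half-turn is calm except with negligible probability.

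*A symmetric path density.* On calm orbits, the half-turn can be generated as follows. Events occur at rate $1+\dot R/2$. An event is a bounce with probability $\dot R_+/(1+\dot R/2)$, and is otherwise *idle*. Idle events then have rate $1-|\dot R|/2$. The total rate is at most $3/2$, so having more than $J$ events is negligible.

A path $\Gamma$ consists of $z_0$, the event times and their types. Its reversal $\Gamma^*$ starts at $(\xi_\pi,-v_\pi)$, with times $\pi-t_j$ and the types in reverse order. Reversal is an involution. It preserves Lebesgue measure in $z_0$ and the times, because rotations and velocity reflections preserve volume.

A calm path has stationary density
$$\mathfrak p(\Gamma)\propto\exp\Big(-\frac{|z_0|^2}2-\frac{R(\xi_0)+R(\xi_\pi)}2\Big)\prod_{\text{bounces}}\dot R(t_j^-)_+\prod_{\text{idle}}\Big(1-\frac{|\dot R(t_j)|}2\Big).$$
Every factor is invariant under reversal, and so is calmness. Hence $\mathfrak p(\Gamma^*)=\mathfrak p(\Gamma)$.

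*The kernel $\widehat{\mathsf H}$.* Measured from the current state, the probability of no event for time $t$ is
$$F(t)=\exp\big(-t-[R(\xi_t)-R(\xi_0)]/2\big),$$
where $\xi_t$ follows the harmonic orbit. Each further value of $F$ costs one query. Propose the next event as follows.

1. With probability $F(t_{\max})$, where $t_{\max}$ is the remaining time, declare that there are no more events.
2. Otherwise halve the interval $[0,t_{\max}]$ a total of $J$ times, choosing each half in proportion to the decrease of $F$ across it.
3. Choose the event time uniformly in the final interval, and choose its type by the rule above.

Clip any probability that falls outside $[0,1]$, and replace any undefined one by $1/2$. If more than $J$ events occur, stay at $\xi_0$.

Let $\mathfrak q(\Gamma)$ be the stationary density of $z_0$ times the density of proposing $\Gamma$ from $z_0$. For any path with at most $J$ events, it can be evaluated up to a fixed normalizing constant using $O(J^2)$ queries. To do so, follow the bisections that lead to its event times.

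Move to $\xi_\pi$ with probability $\min\{1,\mathfrak q(\Gamma^*)/\mathfrak q(\Gamma)\}$, and otherwise stay at $\xi_0$. Accepted paths have the reversal-invariant density $\min\{\mathfrak q(\Gamma),\mathfrak q(\Gamma^*)\}$. So $\rho_r$ is preserved exactly, for every $U$, $r$ and $\tilde\theta$.

On a calm orbit no clipping occurs, and the proposed density of an event time is the average of $-F'$ over the final interval. There $|(\log(-F'))'|\le C\sqrt d$. For calm paths with at most $J$ events, it follows that
$$\min\{\mathfrak q(\Gamma),\mathfrak q(\Gamma^*)\}\ge\big(1-CJ\sqrt d\,2^{-J}\big)\,\mathfrak p(\Gamma).$$
These paths carry all but a negligible part of the ideal law. Hence the joint laws of the initial and final positions under $\widehat{\mathsf H}$ and $\mathsf H$ are negligibly far apart. ∎
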